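# ON NONEXISTENCE OF SOLUTIONS FOR VARIATIONAL-LIKE INEQUALITIES WITH NEARLY CLASSICAL KERNELS IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

In every infinite-dimensional real Hilbert space and for every $\varepsilon>0$, we construct a bounded Hölder continuous mapping $W$ such that $\langle Wu-Wv,u-v\rangle\ge-\varepsilon\|Wu-Wv\|\|u-v\|$ and $I+\mu W$ is surjective for no $\mu>0$. Thus the Browder–Minty theorem fails under an arbitrarily small angular defect of monotonicity. As a consequence, a continuous $\eta$-strongly monotone variational-like inequality without the 0-diagonally concave relation can be unsolvable, however close its kernel is required to be to $u-v$.

## 1. Introduction

By the theorem of Minty [12] and Browder [5], a continuous strongly monotone mapping of a Hilbert space is surjective. In a variational-like inequality the difference $u-v$ is replaced by a kernel $\eta(u,v)$, and the existence theorems acquire a further hypothesis. Ding [7] and Liu, Sun, Shim, and Kang [11] assume a 0-diagonally concave relation between the operator and the kernel. Huang and Fang [8] make surjectivity part of the definition of a maximal $\eta$-monotone mapping.

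We ask whether the concavity hypothesis of [11] is still needed when
$$\|\eta(u,v)-(u-v)\|\le\varepsilon\|u-v\| \tag{1.1}$$
with $\varepsilon$ small. For the basic unconstrained problem it is not needed if the space is finite dimensional or the operator is locally Lipschitz (Lemma 2.3). Since continuity suffices when $\varepsilon=0$, one might expect it to suffice for small $\varepsilon$.

In this paper we prove that it suffices for no $\varepsilon>0$ in any infinite-dimensional Hilbert space. Our operator is the identity plus a Hölder continuous mapping into the unit sphere, with exponent $\varepsilon^{11}$ when $\varepsilon$ is small. Our kernel is continuous and skew, satisfies (1.1), and equals $u-v$ unless both points lie within $\varepsilon$ of the origin.

The closest earlier examples known to us concern Nirenberg's problem. They are continuous nonsurjective expanding mappings whose range has interior points, found by Morel and Steinlein [13] in $\ell^1$ and by Ives and Preiss [9] in Hilbert space. A multiple of our operator is such a mapping. The new point is that the angle between its increments and those of its argument exceeds $\pi/2$ by as little as we please. For surjectivity under other relaxations of monotonicity, together with maximality, compactness, or weak continuity assumptions, see [2, 4].

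## 2. Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. Let $D\subset H$ be closed and convex, let $a$ be a continuous bilinear form, let $f$ be a convex functional, and let $z^*\in H$. Given $T,A:D\to H$, $N:H\times H\to H$, and $\eta:D\times D\to H$, the problem of [11] asks for $u\in D$ with
$$\langle N(Tu,Au)-z^*,\eta(v,u)\rangle+a(u,v-u)\ge f(u)-f(v),\quad\forall v\in D. \tag{2.1}$$
It is posed there in a reflexive Banach space with $a$ coercive. The symmetric part of such a form is an equivalent inner product, which is why we work in $H$.

Two particular cases will be used.

(A) For $N(x,y)=x$ and $f=0$, problem (2.1) becomes
$$\langle Tu-z^*,\eta(v,u)\rangle+a(u,v-u)\ge0,\quad\forall v\in D. \tag{2.2}$$

(B) If in addition $a=0$ and $D=H$, it becomes
$$\langle Tu-z^*,\eta(v,u)\rangle\ge0,\quad\forall v\in H. \tag{2.3}$$

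*Definition 2.1.* Let $T:H\to H$ and $\eta:H\times H\to H$, and let $\alpha,\delta,\tau>0$. The conditions below are required for all arguments.

1. $\eta$ is *skew* if $\eta(u,v)=-\eta(v,u)$.
2. $\eta$ is *Lipschitz continuous* with constant $\delta$ if $\|\eta(u,v)\|\le\delta\|u-v\|$.
3. $\eta$ is *strongly monotone* with constant $\tau$ if $\langle u-v,\eta(u,v)\rangle\ge\tau\|u-v\|^2$.
4. $T$ is *$\eta$-strongly monotone* with constant $\alpha$ if $\langle Tu-Tv,\eta(u,v)\rangle\ge\alpha\|u-v\|^2$.
5. $T$ and $\eta$ have the *0-diagonally concave relation* with respect to $z^*$ if $\sum_i\lambda_i\langle Tu-z^*,\eta(u,v_i)\rangle\le0$ for every finite convex combination $u=\sum_i\lambda_iv_i$.

*Definition 2.2.* A mapping $W:H\to H$ is *monotone with angular defect* $\varepsilon$ if
$$\langle Wu-Wv,u-v\rangle\ge-\varepsilon\|Wu-Wv\|\|u-v\|,\quad\forall u,v\in H. \tag{2.4}$$

Infinitesimal conditions of this kind in $\mathbb R^n$ are studied in [10]. The next lemma is a standard application of the method of continuity; compare [6]. Here and later we use that the identity plus a contraction, defined on an open set, is an open mapping.

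LEMMA 2.3. *Let $\eta$ be Lipschitz continuous and strongly monotone, and let $T$ be continuous and $\eta$-strongly monotone. If $H$ is finite dimensional or $T$ is locally Lipschitz, then (2.3) has a unique solution for every $z^*$.*

*Proof.* The choice $v=u-(Tu-z^*)$ shows that (2.3) is equivalent to $Tu=z^*$. The mappings $T_t=(1-t)I+tT$, $0\le t\le1$, satisfy $\|T_tu-T_tv\|\ge m\|u-v\|$ with $m=\min\{\alpha,\tau\}/\delta$. So $T$ is injective with closed range, and it remains to show that the range is open.

In finite dimensions this is invariance of domain. Otherwise let $T-I$ be $L$-Lipschitz near $u$. If $T_tu$ is interior to $T_t(H)$ and $|t'-t|<m/L$, then $T_{t'}T_t^{-1}$ is the identity plus a contraction near $T_tu$. Hence $T_{t'}u$ is interior to $T_{t'}(H)$. Finitely many steps lead from $t=0$ to $t=1$. $\square$

LEMMA 2.4 [3]. *In every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

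LEMMA 2.5 (see [14]). *If $H$ is infinite dimensional, there are a real Hilbert space $X$ of the same Hilbert dimension and bounded symmetric operators $c_b$ on $X$, linear in $b\in H$, such that $c_b^2=\|b\|^2I$.*

One takes for $X$ the antisymmetric Fock space over $H$, and for $c_b$ the sum of exterior multiplication by $b$ and its adjoint.

## 3. Nonexistence theorems

In this section $H$ is infinite dimensional. The mapping $u\mapsto u/\|u\|$ is monotone and takes the value $w\in\mathbb S$ on the ray with direction $w$. It is singular at the origin, where the rays meet. We will move the initial point of each ray to a point $S(w)$, so that the rays become disjoint and still fill $H$.

The mapping $S$ is obtained by repeating one step, which splits $\mathbb S$ into spheres of radius at most $\rho<1$. The angular errors of the successive steps must not accumulate. For this we use the fact, familiar from the theory of harmonic morphisms [1], that the operators $c_b$ produce horizontally conformal quadratic mappings.

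Put $E=X\oplus X$ and identify $H$ isometrically with $E\oplus H$. Fix an orthogonal operator $J$ on $X$ with $J^*=-J$. For $v=(x,y)\in E$ and $b\in H$ define
$$C_bv=(c_by,c_bx),\qquad Kv=(0,Jy),\qquad\langle\Phi(v),b\rangle=\tfrac12\langle C_bv,v\rangle .$$
Then $C_b$ is symmetric, $\|C_bv\|=\|b\|\|v\|$, and $\Phi:E\to H$ satisfies $\|\Phi(v)\|\le\|v\|^2/2$.

Let $\ell\ge1$ be a Lipschitz constant of the retraction given by Lemma 2.4 in $X$. The letter $C$ denotes positive constants depending only on $\ell$. The parameter $\Lambda\ge100$ is always assumed large enough in terms of $\ell$. Set
$$\sigma=\frac1{100\Lambda},\qquad\nu(t)=\min\{4,\max\{\Lambda^{-2},t/\sigma\}\},\qquad\nu_s=4(1-s)+s\nu\quad(0\le s\le1),$$
$$G_{b,s}v=C_bv+\Lambda Kv+\nu_s(\|v\|)v .$$

Rescaling the retraction and extending it by the identity gives an $\ell$-Lipschitz mapping $R:X\to X$ with $Rx=x$ for $\|x\|\ge\sigma\Lambda^{-2}$ and $\|Rx\|=\sigma\Lambda^{-2}$ otherwise. Put
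$$\beta(x,y)=\Lambda^{-2}(Rx-x,0),\qquad Q(v)=(4-\nu(\|v\|))v-\beta(v).$$
Then
$$\|\beta(v)\|\le\sigma,\qquad\operatorname{Lip}\beta\le C\Lambda^{-2},\qquad\|Q(v)\|\le5\sigma,\qquad\operatorname{Lip}Q\le C, \tag{3.1}$$
$$G_{b,s}v+s\beta(v)=C_bv+\Lambda Kv+4v-sQ(v). \tag{3.2}$$

For any pair of objects $v,v'$ we write $\Delta v=v-v'$ and $\bar v=(v+v')/2$.

LEMMA 3.1. *Let $\|b\|\le1$ and $0\le s\le1$. Then $G_{b,s}$ is a bijection of $E$. For $v,v'\in E$ put $e=\|\Delta v\|$, $\zeta=G_{b,s}v-G_{b,s}v'$, and $\bar\nu=\frac12(\nu_s(\|v\|)+\nu_s(\|v'\|))$. Then*
$$\langle\zeta,\Delta v\rangle\ge(\bar\nu-1)e^2, \tag{3.3}$$
$$\langle\zeta,\Delta v\rangle\ge\tfrac12\bar\nu e^2-20\Lambda^{-1}\|\zeta\|e, \tag{3.4}$$
$$\|b\|^2e\le8\Lambda\|\zeta\|. \tag{3.5}$$

*Proof.* Let
$$n=(n_1,n_2)=\nu_s(\|v\|)v-\nu_s(\|v'\|)v'=\bar\nu\Delta v+\big(\nu_s(\|v\|)-\nu_s(\|v'\|)\big)\bar v .$$
Since $\nu_s$ is nondecreasing, $\langle n,\Delta v\rangle\ge\bar\nu e^2$. Since also $\nu_s(t)/t$ is nonincreasing,
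$$|\nu_s(t)-\nu_s(t')|(t+t')\le(\nu_s(t)+\nu_s(t'))|t-t'|,$$
and so $\|n\|\le2\bar\nu e\le8e$. Now
$$\zeta=(\zeta_1,\zeta_2)=(c_b\Delta y+n_1,\ c_b\Delta x+\Lambda J\Delta y+n_2),\qquad\langle\zeta,\Delta v\rangle=\langle n,\Delta v\rangle+2\langle c_b\Delta x,\Delta y\rangle .$$
This gives (3.3) and the bound $\Lambda\|\Delta y\|\le\|\zeta\|+9e$.

If $\|\zeta\|\ge e$, then $2|\langle c_b\Delta x,\Delta y\rangle|\le20\Lambda^{-1}\|\zeta\|e$. If $\|\zeta\|<e$, then
$$2|\langle c_b\Delta x,\Delta y\rangle|=2|\langle\zeta_2-n_2,\Delta y\rangle|\le20\Lambda^{-1}(\|\zeta\|+2\bar\nu e)e .$$
In both cases (3.4) follows.

By (3.4), $\bar\nu e\le3\|\zeta\|$, so $\|n\|\le6\|\zeta\|$. The two components of $\zeta$ now yield
$$\|b\|\|\Delta y\|\le7\|\zeta\|,\qquad\|b\|\|\Delta x\|\le7\|\zeta\|+\Lambda\|\Delta y\|,$$
which imply (3.5).

Finally, $\bar\nu\ge\Lambda^{-2}$, so $e\le3\Lambda^2\|\zeta\|$ for all $b\in\mathbb B$. The mapping $G_{0,s}$ is Lipschitz and strongly monotone, hence bijective. If $G_{b,s}$ is bijective, $b'\in\mathbb B$, and $\|b'-b\|<1/(3\Lambda^2)$, then $G_{b',s}=(I+C_{b'-b}G_{b,s}^{-1})G_{b,s}$ is bijective by the contraction principle. Every $b\in\mathbb B$ is reached in finitely many steps. $\square$

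LEMMA 3.2. *For each $w=(p,b)\in\mathbb B\subset E\oplus H$, with $s=\|w\|^2$, there is a unique $v=V(w)\in E$ such that*
$$G_{b,s}v+s\beta(v)=p, \tag{3.6}$$
*and $\|v\|\le1/2$. Call $w$ central if $s>1/2$ and $\|v\|<4\sigma$. A central point satisfies $\|p\|\le1/10$ and $\|b\|\ge7/10$.*

*For $w,w'\in\mathbb B$ put $d=\|\Delta w\|$, $e=\|\Delta v\|$, and $\xi=\Delta p-C_{\Delta b}\bar v$. Then*
$$e\le C\Lambda d,\qquad\langle\xi,\Delta v\rangle\ge-C\Lambda^{-1}de, \tag{3.7}$$
$$\langle\xi,\Delta v\rangle+|\Delta s|^2\ge\begin{cases}-\frac32e^2&\text{always},\\[2pt] \ \ \,\frac12e^2&\text{if }w\text{ is not central}.\end{cases} \tag{3.8}$$

*Proof.* We show that $\Theta(v)=G_{b,s}^{-1}(p-s\beta(v))$ is a contraction. If $\|b\|\ge1/2$, this follows from (3.1) and (3.5). If $s\le1/2$, then $\nu_s\ge2$, and it follows from (3.1) and (3.3). In the remaining case $\|p\|>1/2$. Since
$$\|G_{b,s}v\|\le(\Lambda+5)\|v\|\le\tfrac1{20}\quad\text{for }\|v\|\le4\sigma, \tag{3.9}$$
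all values of $\Theta$ then have norm at least $4\sigma$. Thus (3.3) applies to them with $\bar\nu=4$, and $\Theta$ is again a contraction.

If the solution $v$ has norm at least $4\sigma$, then $3\|v\|^2\le\langle G_{b,s}v,v\rangle\le(1+\sigma)\|v\|$. Hence $\|v\|\le1/2$ in all cases. The assertion on central points follows from (3.9).

If $w$ is not central, then $\bar\nu\ge2$, where $\bar\nu$ is computed with $s=\|w\|^2$. Indeed, either $\nu_s\ge2$ everywhere or $\nu_s(\|v\|)=4$. By (3.2) and (3.6),
$$G_{b,s}v-G_{b,s}v'=\Delta p-C_{\Delta b}v'+(\Delta s)Q(v')-s(\beta(v)-\beta(v')).$$
Since $|\Delta s|\le2d$, this vector has norm at most $Cd+C\Lambda^{-2}e$. Using (3.5) if $w$ is central and (3.3) otherwise, we get $e\le C\Lambda(d+\Lambda^{-2}e)$. This proves the first part of (3.7).

Next let $\zeta=G_{\bar b,s}v-G_{\bar b,s}v'$. From $C_bv-C_{b'}v'=C_{\Delta b}\bar v+C_{\bar b}\Delta v$ we obtain
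$$\xi-\zeta=s(\beta(v)-\beta(v'))-(\Delta s)Q(v'),\qquad\|\xi-\zeta\|\le C\Lambda^{-2}e+5\sigma|\Delta s|.$$
Therefore $\|\xi-\zeta\|\le C\Lambda^{-1}d$. As $\|\xi\|\le2d$, we have $\|\zeta\|\le Cd$, and (3.4) gives the second part of (3.7). We also have $\|\xi-\zeta\|e\le\frac12e^2+|\Delta s|^2$, so (3.3) gives (3.8). $\square$

We keep this notation. For $v\in E$ define the linear operator $L_v:H\to E\oplus H$ by $L_vb=(C_bv,b)$, and put $\lambda=(1+\|v\|^2)^{1/2}$. Then $U_v=\lambda^{-1}L_v$ is a linear isometry, and $\|U_v-U_{v'}\|\le Ce$ for $\|v\|,\|v'\|\le1/2$. Set
$$\gamma=\tfrac14\sigma\Lambda^{-4},\qquad\rho=(1-\gamma^2/2)^{1/2},\qquad g=g(w)=\rho^{-1}U_{V(w)}^*w .$$

LEMMA 3.3. *The mapping $g$ sends $\mathbb B$ into $\mathbb B$. For $w,w'\in\mathbb B$ and $\omega=\Lambda e+|\Delta s|$,*
$$\|\Delta w-\rho U_v\Delta g\|\le C\omega,\qquad\big|\|g\|^2-\|g'\|^2\big|\le C\omega. \tag{3.10}$$

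*Proof.* Let $F(v)=(F_1(v),F_2(v))=\Lambda Kv+\nu(\|v\|)v+\beta(v)$. The vector $F_1(x,0)$ equals $\Lambda^{-2}Rx$ if $\|x\|\le\sigma\Lambda^{-2}$ and $\nu(\|x\|)x$ otherwise. Its norm is therefore at least $4\gamma$. Moreover,
$$\|F_1(x,y)-F_1(x,0)\|\le8\|y\|\le\Lambda\|y\|\le\|F_2(x,y)\| .$$
It follows that $\|F(v)\|\ge2\gamma$ for every $v\in E$.

Now let $v=V(w)$ and $q=p-C_bv$. By (3.2), $q=F(v)+(1-s)Q(v)$, so $\|q\|\ge2\gamma-(1-s)$. Since $w=(q,0)+L_vb$, we have the orthogonal decomposition
$$w=m+\rho U_vg,\qquad m=(I-U_vU_v^*)(q,0).$$
Here $\|U_v^*(q,0)\|\le\|q\|\|v\|\le\|q\|/2$, and hence
$$\rho^2\|g\|^2=s-\|m\|^2\le s-\tfrac34\|q\|^2 .$$
Either $s\le1-\gamma$ or $\|q\|\ge\gamma$. In both cases the right side is at most $\rho^2$.

By (3.1) and (3.2), $\|\Delta q\|\le C\omega$. Since $\|q\|\le2$, also $\|\Delta m\|\le C\omega$. The estimates (3.10) now follow from the identities
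$$\Delta w-\rho U_v\Delta g=\Delta m+\rho(U_v-U_{v'})g',\qquad\rho^2\|g\|^2=s-\|m\|^2. \qquad\square$$

The next lemma is the main estimate. Its positive right side allows the induction to close with no increase of $\varepsilon$.

LEMMA 3.4. *There is a Lipschitz mapping $S:\mathbb B\to\mathbb B$ with*
$$S(w)=\big(V(w),\ \Lambda^{-6}S(g(w))-\Phi(V(w))\big). \tag{3.11}$$
*There is a constant $C_1$, depending only on $\ell$, such that for $\varepsilon=C_1/\Lambda$ and all $w,w'\in\mathbb B$,*
$$\langle\Delta w,\Delta S\rangle+\varepsilon d\operatorname{dist}(\Delta S,\mathbb Rw)+2|\Delta s|^2\ge\Lambda^{-2}\|\Delta S\|^2, \tag{3.12}$$
*where $\Delta S=S(w)-S(w')$.*

*Proof.* Let $S_0=0$, and define $S_{j+1}$ by the right side of (3.11) with $S_j$ in place of $S$. These mappings take values in $\mathbb B$, and by the contraction principle they converge uniformly to a solution $S$ of (3.11). By (3.7) and the definition of $g$, both $V$ and $g$ are $C\Lambda$-Lipschitz. Thus
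$$\operatorname{Lip}S_{j+1}\le C\Lambda+C\Lambda^{-5}\operatorname{Lip}S_j,$$
and $S$ is Lipschitz.

It suffices to prove (3.12) for every $S_j$. It holds for $S_0$; assume that it holds for $S_j$. The constant $C_1$ will be fixed in Case 3 below, which does not use this assumption. Until then we need only $\varepsilon\le1/8$. Put
$$h=\Lambda^{-6}(S_j(g)-S_j(g')),\qquad k=S_{j+1}(w)-S_{j+1}(w')=(\Delta v,\ h-\Phi(v)+\Phi(v')),$$
$$r=\operatorname{dist}(k,\mathbb Rw),\qquad r_1=\operatorname{dist}(h,\mathbb Rg).$$
For every $z\in H$ we have $\langle\Phi(v)-\Phi(v'),z\rangle=\langle C_z\bar v,\Delta v\rangle$. Hence $\|\Phi(v)-\Phi(v')\|\le e/2$, and
$$\|k\|^2\le5e^2+2\|h\|^2,\qquad\langle\Delta w,k\rangle=\langle\xi,\Delta v\rangle+\langle\Delta b,h\rangle,\qquad L_v^*k=h+\Phi(\Delta v). \tag{3.13}$$

Since $L_v^*w=\lambda\rho g$ and $\|L_v\|=\lambda$, the last identity gives $r_1\le\lambda r+e^2/2$. We also have $r_1\le\|h\|$ and $d\le2$, while (3.10) gives $\rho\|\Delta g\|\le d+C\omega$. Therefore
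$$\frac\rho\lambda\|\Delta g\|r_1\le dr+e^2+C\omega\|h\|. \tag{3.14}$$

Apply the induction hypothesis to $g,g'$ and multiply by $\Lambda^{-6}$. In view of (3.10), the result is
$$\langle\Delta g,h\rangle\ge\Lambda^4\|h\|^2-\varepsilon\|\Delta g\|r_1-C\Lambda^{-6}\omega^2 .$$
Taking second components in the first estimate of (3.10), we get $\|\Delta b-(\rho/\lambda)\Delta g\|\le C\omega$. Since $1/2\le\rho/\lambda\le1$, these two facts and (3.14) yield
$$\begin{aligned}\langle\Delta b,h\rangle+\varepsilon dr&\ge\tfrac12\Lambda^4\|h\|^2-\varepsilon e^2-C\omega\|h\|-C\Lambda^{-6}\omega^2\\&\ge\tfrac14\Lambda^4\|h\|^2-\varepsilon e^2-C\Lambda^{-4}\omega^2\\&\ge\tfrac14\Lambda^4\|h\|^2-\tfrac14e^2-|\Delta s|^2 .\end{aligned} \tag{3.15}$$
We must show that $P=\langle\Delta w,k\rangle+\varepsilon dr+2|\Delta s|^2$ is at least $\Lambda^{-2}\|k\|^2$.

*Case 1: $w$ is not central.* By (3.8), (3.13), and (3.15),
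$$P\ge\tfrac14e^2+\tfrac14\Lambda^4\|h\|^2\ge\Lambda^{-2}\|k\|^2 .$$

*Case 2: $\|h\|\ge e/\Lambda$.* The same three formulas give
$$P\ge\tfrac14\Lambda^4\|h\|^2-2e^2\ge e^2+\|h\|^2\ge\Lambda^{-2}\|k\|^2 .$$

*Case 3: $w$ is central and $\|h\|<e/\Lambda$.* The second component of $k$ has norm at most $e$. Choose $t\in\mathbb R$ with $\|k-tw\|=r$. The second component of $k-tw$ shows that $|t|\|b\|\le r+e$. Since $\|p\|\le\|b\|/7$, the first component shows that
$$e\le r+|t|\|p\|\le r+(r+e)/7 .$$
Thus $e\le2r$. By (3.7) and (3.13),
$$\langle\Delta w,k\rangle-\Lambda^{-2}\|k\|^2\ge-C\Lambda^{-1}de-\Lambda^{-1}de-2\Lambda^{-2}e^2\ge-C_1\Lambda^{-1}dr$$
for a constant $C_1$ depending only on $\ell$. This is the required inequality. $\square$

LEMMA 3.5. *Let $\theta=\log(1/\rho)/\log(\Lambda^7/\rho)$. Then*
$$\|w-w'\|\le6\|S(w)-S(w')\|^\theta,\quad\forall w,w'\in\mathbb S. \tag{3.16}$$

*Proof.* For a pair of points of $\mathbb B$ put $Y=\|\Delta S\|+|\Delta s|$. By (3.11), $e\le\|\Delta S\|$. Hence $\omega\le\Lambda Y$ and
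$$\|S(g)-S(g')\|\le\tfrac32\Lambda^6\|\Delta S\| .$$
Let $d_j$ and $Y_j$ be the values of $d$ and $Y$ for the pair of iterates $g^j(w),g^j(w')$. By (3.10),
$$Y_{j+1}\le\Lambda^7Y_j,\qquad d_j\le\rho d_{j+1}+C\Lambda Y_j .$$
Since $d_j\le2$, it follows that $d_0\le2\rho^j+\Lambda^{7j}Y_0$ for all $j\ge0$.

On $\mathbb S$ we have $Y_0=\|\Delta S\|$. If $Y_0=0$, let $j\to\infty$. If $Y_0>1$, then (3.16) is trivial. Otherwise take the largest $j$ with $(\Lambda^7/\rho)^jY_0\le1$. Then $d_0\le3\rho^j\le6\rho^{j+1}\le6Y_0^\theta$. $\square$

THEOREM 3.6. *Let $H$ be an infinite-dimensional real Hilbert space and let $0<\varepsilon<1$. There is a mapping $W:H\to\mathbb S$ with the following properties.*

*(a) $W$ is monotone with angular defect $\varepsilon$.*

*(b) $W$ is Hölder continuous on $H$. For all sufficiently small $\varepsilon$, the exponent may be taken to be $\varepsilon^{11}$.*

*(c) For every $\mu>0$, the range of $I+\mu W$ omits a nonempty open set and contains every point of norm at least $\mu+\varepsilon$.*

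*(d) For every $u\in H$ there is $t(u)\ge0$ with $\|u-t(u)Wu\|\le\varepsilon/4$. Moreover,*
$$\langle Wu-Wu',u-u'\rangle\ge\tfrac12(\|u\|+\|u'\|-\varepsilon)\|Wu-Wu'\|^2,\quad\forall u,u'\in H. \tag{3.17}$$

*Proof.* It is enough to treat small $\varepsilon$. Take $\Lambda=C_1/\varepsilon$ and set
$$\Omega=\{S(w)+tw:\ w\in\mathbb S,\ t\ge0\},\qquad\Sigma=S(\mathbb S).$$

*Step 1. Definition of $W$ on $\Omega$.* Let $u=S(w)+tw$ and $u'=S(w')+t'w'$, where $w,w'\in\mathbb S$ and $t\ge t'\ge0$. Put $z=\Delta S+(t-t')w$, so that $\Delta u=z+t'\Delta w$. We have $\Delta s=0$, $\langle\Delta w,w\rangle\ge0$, and $\operatorname{dist}(\Delta S,\mathbb Rw)\le\|z\|$. So (3.12) gives
$$\langle\Delta w,z\rangle\ge\Lambda^{-2}\|\Delta S\|^2-\varepsilon d\|z\|. \tag{3.18}$$
Adding $t'\Delta w$ to $z$ does not decrease its component along $\Delta w$ and leaves the orthogonal component unchanged. Hence
$$\langle\Delta w,\Delta u\rangle\ge-\varepsilon d\|\Delta u\|. \tag{3.19}$$
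Furthermore,
$$\|\Delta u\|^2\ge\|z\|^2-2\varepsilon t'd\|z\|+(t'd)^2\ge(1-\varepsilon^2)\|z\|^2 .$$
Thus $\|z\|\le2\|\Delta u\|$, and (3.18) gives $\|\Delta S\|^2\le8\Lambda^2\|\Delta u\|$. By Lemma 3.5,
$$\|w-w'\|\le6\big(8\Lambda^2\|u-u'\|\big)^{\theta/2}. \tag{3.20}$$
So each $u\in\Omega$ determines its direction $Wu=w$ and its parameter $t(u)=\|u-S(Wu)\|$. Both are uniformly continuous on $\Omega$. Since $\mathbb S$ is complete and $S$ is continuous, $\Omega$ is closed.

*Step 2. The boundary of $\Omega$ lies in $\Sigma$.* If $\|u\|$ is large, then $w\mapsto(u-S(w))/\|u-S(w)\|$ is a contraction of $\mathbb S$. Its fixed point shows that $u\in\Omega$.

For $\mu>0$ let
$$\Omega_\mu=\{u\in\Omega:t(u)\ge\mu\}=(I+\mu W)(\Omega).$$
We have $W(u+\mu Wu)=Wu$, and (3.19) implies $\|\Delta u+\mu\Delta w\|\ge\mu d/2$. Therefore $W$ is $(2/\mu)$-Lipschitz on $\Omega_\mu$.

Fix $w\in\mathbb S$ and let $u_\mu=S(w)+\mu w$. This point is interior to $\Omega$ for large $\mu$. Suppose that it is interior for some $\mu>0$. By continuity of $t$, an open ball about it lies in $\Omega_{\mu/2}$. For $0\le\mu'\le\mu/8$, the mapping $\mu'W$ is a contraction on this ball. So $I-\mu'W$ maps the ball onto an open subset of $\Omega$ containing $u_{\mu-\mu'}$. Repeating this argument, we find that $u_\mu$ is interior to $\Omega$ for every $\mu>0$.

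*Step 3. $\Omega=H$.* Define $\pi:E\oplus H\to H$ by
$$\pi(v,z)=\Lambda^6(z+\Phi(v)),$$
and regard it as a self-mapping of $H$. By (3.11), $\pi\circ S=S\circ g$. Hence the set
$$O_j=\{u\in H:\|\pi^j(u)\|>1\}$$
is disjoint from $\Sigma$ for each $j\ge1$.

The mapping $(v,z)\mapsto(v,\pi(v,z))$ is a homeomorphism of $H$ onto $E\times H$. Iterating it in the last coordinate gives a homeomorphism of $H$ onto $E^j\times H$ that carries $O_j$ onto $E^j\times(H\setminus\mathbb B)$. So $O_j$ is connected. It is also unbounded, since its first coordinate $v$ is arbitrary. By Step 2, $O_j$ meets $\Omega$ and misses the boundary of $\Omega$. Thus $O_j\subset\Omega$.

Let $\iota$ be the linear isometry $z\mapsto(0,z)$ of $H$ into itself. Then
$$\pi^j(u+\iota^jz)=\pi^j(u)+\Lambda^{6j}z,\quad\forall u,z\in H.$$
If $\|z\|=3\Lambda^{-6j}$, at least one of the points $u$ and $u+\iota^jz$ belongs to $O_j$. Hence $\Omega$ is dense, and being closed it equals $H$.

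*Step 4. Conclusion.* Property (a) is (3.19). Since $\log(1/\rho)\ge\gamma^2/4$ and $\gamma=\Lambda^{-5}/400$, we have
$$\frac\theta2\ge\frac1{C\Lambda^{10}\log\Lambda}\ge\varepsilon^{11}$$
for small $\varepsilon$. As $W$ is bounded, (3.20) gives (b).

For $c>0$, replacing $S$, $W(u)$, $t(u)$ by $cS$, $W(u/c)$, $ct(u/c)$ preserves (a), (b), and the unique representation $u=S(Wu)+t(u)Wu$. We may therefore assume that $\sup\|S\|\le\varepsilon/4$ and $\operatorname{Lip}S\le\varepsilon/4$. This gives the first part of (d) and the bound $|t(u)-\|u\||\le\varepsilon/4$. The identity
$$\langle\Delta w,\Delta u\rangle=\langle\Delta w,\Delta S\rangle+\tfrac12(t+t')d^2$$
then gives (3.17).

Finally, the range of $I+\mu W$ is $\{u:t(u)\ge\mu\}$. It contains all points of norm at least $\mu+\varepsilon$, and its complement is an open set containing $\Sigma$. This proves (c). $\square$

THEOREM 3.7. *Let $H$ be an infinite-dimensional real Hilbert space, let $0<\varepsilon\le1/2$, and let $T=I+W$ with $W$ as in Theorem 3.6. There is a continuous skew mapping $\eta:H\times H\to H$ with the following properties.*

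*(a) $\eta$ satisfies (1.1), and $\eta(u,v)=u-v$ whenever $\|u\|+\|v\|\ge\varepsilon$.*

*(b) $\eta$ is Lipschitz continuous with constant $1$ and strongly monotone with constant $1-\varepsilon^2$, and $T$ is $\eta$-strongly monotone with constant $1-\varepsilon^2$.*

*(c) Let $D=H$ or $D=\mathbb B$, let $\|z^*\|\le1/4$, and let $a$ be a bilinear form of norm at most $1/\varepsilon$ with $a(u,u)\ge0$ for all $u$. Then*
$$\inf_{v\in D}\big[\langle Tu-z^*,\eta(v,u)\rangle+a(u,v-u)\big]\le-\tfrac3{16},\quad\forall u\in D. \tag{3.21}$$
*In particular, (2.2) and (2.3) have no solution for these data.*

*Proof.* Write $y=Wu-Wv$. Put $\eta(u,v)=u-v$ if $y=0$, and otherwise
$$\eta(u,v)=u-v+\frac{\max\{0,-\langle y,u-v\rangle\}}{\|y\|^2}\,y .$$
This mapping is skew. By (2.4), the added term has norm at most $\varepsilon\|u-v\|$. By (3.17), it vanishes when $\|u\|+\|v\|\ge\varepsilon$, and its norm never exceeds $\varepsilon\|y\|/2$. The last bound shows that $\eta$ is continuous also at the pairs where $y=0$. This proves (a).

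The vector $\eta(u,v)$ is the projection of $u-v$ onto $\{x:\langle y,x\rangle\ge0\}$. Hence $\|\eta(u,v)\|\le\|u-v\|$ and $\langle y,\eta(u,v)\rangle\ge0$. By (2.4), $\langle u-v,\eta(u,v)\rangle\ge(1-\varepsilon^2)\|u-v\|^2$. Since $Tu-Tv=u-v+y$, (b) follows.

For (c), let $u\in D$ and $w=Wu$. By Theorem 3.6(d), $u=u_0+tw$ with $t\ge0$ and $\|u_0\|\le\varepsilon/4$. Take $v=u-w/2$. If $D=\mathbb B$, then $t\le1+\varepsilon/4$, so $\|v\|\le\varepsilon/4+|t-1/2|\le1$. Thus $v\in D$ in either case. Since $\|u\|+\|v\|\ge1/2$, we have $\eta(v,u)=-w/2$. The expression in (3.21) is therefore
$$-\tfrac12\big[1+t+\langle u_0-z^*,w\rangle+a(u_0,w)+t\,a(w,w)\big]\le-\tfrac12\big[1-\tfrac18-\tfrac14-\tfrac14\big]=-\tfrac3{16}. \qquad\square$$

*Remark 3.8.* Take $D=H$, $N(x,y)=x$, $A=0$, $f=0$, $z^*=0$, and let $a$ be the inner product. The data of Theorem 3.7 then satisfy every hypothesis of [11, Theorem 3.1] except the 0-diagonally concave relation. Even that relation holds, with equality, at every $u$ with $\|u\|\ge\varepsilon$. So it cannot be replaced by (1.1) for any $\varepsilon>0$.

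*Remark 3.9.* By Lemma 2.3 and Theorem 3.7, the following holds for each fixed $\varepsilon\in(0,1)$. Problem (2.3) is solvable for all continuous skew $\eta$ satisfying (1.1), all continuous $\eta$-strongly monotone $T$, and all $z^*$ if and only if $H$ is finite dimensional. By Step 2 in the proof of Theorem 3.6, our operator is locally Lipschitz outside the closed nowhere dense set $\Sigma$. We do not claim that the exponent $\varepsilon^{11}$ is optimal.
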